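# Understanding Dense Heterogeneous Blockmodels Through Gaussian Mixtures: A Sharp Threshold for Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of community detection with covariates has been built one covariate model at a time. We ask whether the network can instead be replaced, for all purposes at once, by one independent observation per node. We study dense heterogeneous stochastic blockmodels with known parameters, a fixed number of distinguishable communities of comparable sizes, and one labelled anchor node per community. The signal strength $s$ satisfies $\log\log n\ll s=O(\log n)$.

The answer is governed by an explicit exponent $I_*$, the smallest sum of the error exponents of two interacting pairs of communities. If $I_*-\log n\to\infty$, the network is asymptotically equivalent, in Le Cam's sense, to a Gaussian mixture. If $I_*\le\log n-3\log\log n$, it is not equivalent to any experiment with independent node-wise observations. For two symmetric communities, the boundary lies at half the exact recovery threshold.

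On both sides of the boundary, the network can be simulated in total variation from the mixture with signal $(1+\varepsilon)s$. Conversely, a polynomial-time algorithm converts it into the mixture with signal $(1-\varepsilon)s$. These comparisons apply to every bounded loss and to all covariates that are independent of the edges given the labels, however dependent they are across nodes.

## 1 Introduction

Many community detection methods turn a network into one vector per node and then cluster the vectors, often together with nodal covariates. The second step treats the vectors as a sample from a mixture. They are not such a sample, because each edge is shared by two nodes. Nor is it clear that they retain all the information in the network. This paper determines when a dense blockmodel and a mixture sample are statistically interchangeable.

### 1.1 Background and Related Work

Kusari, Roy and Sengupta (2026) combine the covariate assisted spectral clustering of Binkiewicz et al. (2017) with the heterogeneous blockmodel of Sengupta and Chen (2015). They give a weak consistency bound for covariates that are independent across nodes given the communities.

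Sharper results exist for particular losses. Without covariates, exact recovery thresholds and optimal misclustering rates are given by Abbe and Sandon (2015), Zhang and Zhou (2016), Gao et al. (2017) and, recently, Liu et al. (2026). Covariates are treated by Abbe et al. (2022), Dreveton et al. (2023), Gaudio and Joshi (2025) and Asadi et al. (2026). These works assume conditionally independent covariates. Their answers come from testing the label of one node when the other labels are known.

Gaussian descriptions of blockmodels are also known. Deshpande et al. (2015) express the mutual information per node through a scalar Gaussian channel. Central limit theorems for spectral embeddings, beginning with Athreya et al. (2016), describe a fixed number of rows at a time. These results do not control the joint law of all $n$ node summaries, and they do not cover all decision problems.

Asymptotic equivalence does both. Its classical instances reduce regression and density estimation to white noise (Brown and Low, 1996; Nussbaum, 1996). Total variation reductions between planted models are also used to transfer computational hardness (Brennan et al., 2018). We know of no earlier published equivalence theorem for the labels of a blockmodel.

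### 1.2 Our Contributions

We work in the dense model of Section 3.1, under the assumptions of Section 4.1.

Our main result, Theorem 5, locates the boundary of asymptotic equivalence within a window of order $\log\log n$. Above it, the network is equivalent to a Gaussian mixture, even though polynomially many labels may be unrecoverable. Below it, no choice of independent node-wise observations is equivalent to the network. The boundary depends on which node types interact.

Theorem 4 shows that the failure below the boundary costs only a vanishing fraction of the signal. Corollary 6 then reduces inference from a network with covariates to inference in a mixture. As an example, it gives the optimal misclustering exponent under arbitrary dependence within regions of bounded size.

Several ideas are borrowed. The near independence of degrees goes back to McKay and Wormald (1997). We remove quadratic interactions with an auxiliary Gaussian field, as in Bauerschmidt and Bodineau (2019). We also use leave-one-out refinement (Gao et al., 2017) and Gaussian lattice rounding (Peikert, 2010).

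### 1.3 Relation to UNGA Voting Data

The question arises from the United Nations voting analysis of Kusari et al. (2026). Their country–resolution network is dense and bipartite. Their economic covariate is partly imputed from regional means and persists from year to year. Such dependence falls outside the theory reviewed above, which suggests looking for a result that needs no covariate model. We do not reanalyse the data.

Section 2 collects definitions. Section 3 presents the model and the algorithm, and Section 4 states the results. Section 5 concludes, and Section 6 contains the proofs.

## 2 Preliminaries on Statistical Experiments

An experiment is a family of distributions indexed by a parameter $z$. For $\mathcal E=(P_z)$ and $\mathcal F=(Q_z)$, define
$$
\mathfrak d(\mathcal E,\mathcal F)=\inf_K\max_z \mathrm{TV}(KP_z,Q_z),\qquad
\Delta(\mathcal E,\mathcal F)=\max\{\mathfrak d(\mathcal E,\mathcal F),\mathfrak d(\mathcal F,\mathcal E)\},
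$$
where $K$ ranges over Markov kernels and $\mathrm{TV}\in[0,1]$. A small $\mathfrak d(\mathcal E,\mathcal F)$ means that $\mathcal F$ can be simulated from $\mathcal E$ without knowing $z$. The experiments are *asymptotically equivalent* if $\Delta\to0$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. An event holds *whp* if its probability tends to one, uniformly in $z$. It holds *with overwhelming probability* if it fails with probability $O(n^{-C})$ for every $C$.

We use the Hoeffding and Hanson–Wright inequalities, and the $O(\sqrt N)$ bound for the norm of an $N\times N$ matrix with independent, bounded, centred entries. We also use three published facts.

* **(F1)** Let $X$ be a sum of independent vectors in $\mathbb R^d$, each within distance $b$ of its mean. For each $t>0$, there is a coupling with a Gaussian $X'$ of the same mean and covariance such that $P(|X-X'|>t)\le Cd^2e^{-ct/(d^2b)}$. This is Zaitsev's coupling; see Berthet and Mason (2006, (1.1)).
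* **(F2)** A law on $\{\pm1\}^N$ proportional to $\exp(x^\top Jx/2+h^\top x)$, with $0\preceq J\prec \mathrm{Id}$, has covariance at most $(1-\|J\|)^{-1}\mathrm{Id}$ (Eldan et al., 2022, Theorem 1 and Remark 14).
* **(F3)** The laws of $d$ draws with and without replacement, from an urn with $N$ balls in $q$ colours, are within $2qd/N$ in total variation (Diaconis and Freedman, 1980).

## 3 Methodology

### 3.1 The Heterogeneous Stochastic Blockmodel Framework

There are $n$ nodes with known types. Each type is divided into communities, giving $L$ *sub-blocks* in total, with fixed proportions $\pi_k>0$. The size of each type matches these proportions up to $O(1)$. The parameter is the vector $z$ of sub-block labels. It ranges over
$$
\mathcal Z=\{z\text{ consistent with the types}:\ |n_k(z)-n\pi_k|\le\sqrt{n\log n}\text{ for all }k\},
$$
where $n_k(z)$ is the size of sub-block $k$. Each sub-block also has one extra *anchor* node whose label is known. The anchors name the communities, which a symmetric network cannot do by itself.

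Each pair of types has a fixed baseline edge probability $p\in(0,1)$. We standardize the adjacency matrix as $a_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$, with $a_{ii}=0$. Let $B$ be a fixed symmetric $L\times L$ matrix and put $\theta=\sqrt{s/n}$. The edges are independent, and $a_{ij}$ has density
$$
\exp(\theta B_{z_iz_j}a_{ij}-\psi_{z_iz_j})
$$
with respect to its baseline law. This is a blockmodel parametrized by log-odds. The normalizing constants and moments satisfy
$$
\psi_{kl}=\tfrac12\theta^2B_{kl}^2+O(\theta^3),\qquad
Ea_{ij}=\theta B_{z_iz_j}+O(\theta^2),\qquad
\operatorname{Var}a_{ij}=1+O(\theta).
$$
We call this experiment $\mathcal N(s)$. A pair of types that never connect can be filled in with pure noise, with $B=0$, without changing the experiment. Bipartite networks are therefore included.

### 3.2 The Associated Gaussian Mixture

Define the centres $\mu_k=(\sqrt{\pi_l}\,B_{kl})_{l\le L}\in\mathbb R^L$. The experiment $\mathcal G(s)$ consists of independent observations
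$$
Y_i\sim N(\sqrt s\,\mu_{z_i},\mathrm{Id}),\qquad i=1,\dots,n.
$$

### 3.3 The Network to Mixture Algorithm

Steps 1–3 below produce scores that are individually close to Gaussian. Their errors are too large in aggregate for a total variation bound. Steps 4–5 remove these errors by redrawing the histogram of the scores near each centre.

**Algorithm 1: Net-to-Mix**

**Input:** the network, the model parameters and $\varepsilon\in(0,1)$. Nodes are processed in a uniformly random order, and $g_j,g_j'$ are fresh standard Gaussian vectors.

1. *Initial labels.* Assign each node at random to one of $G=\lceil2/\varepsilon\rceil$ groups. Restrict $a$ to each group together with the anchors, and take a best rank-$L$ approximation. Apply constant-factor approximate $k$-means to the rows of each type, and name each cluster after its anchor. Call the labels $\hat z$.

2. *Scores.* Let $S_j(l)$ be the sum of $a_{ij}$ over nodes $i$ outside the group of $j$ with $\hat z_i=l$, divided by the square root of the number of terms. If Step 1 or 2 cannot be carried out, set all scores to zero.

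3. *Calibration.* Treat each group and type separately, and let $\pi'_k$ be the proportions $\pi_k$ normalized within the type. Consider matrices $H$ in a small fixed ball around $H_0=\sqrt{1-1/G}\,\mathrm{Id}$ that agree with $H_0$ on the orthogonal complement of that type's centres. On a grid of mesh $1/n$, choose the $\hat H$ whose moments $\sum_k\pi_k'(H\mu_k)^\alpha$, $|\alpha|\le2L$, best match the averages of $s^{-|\alpha|/2}\mathrm{He}_\alpha(S_j)$. Here $\mathrm{He}_\alpha$ are the Hermite polynomials. Set
$$
Y_j=(1+\varepsilon)^{-1/2}\Big\{\hat H^{-1}S_j+\big((1+\varepsilon)\mathrm{Id}-\hat H^{-1}\hat H^{-\top}\big)^{1/2}g_j\Big\}.
$$

4. *Rounding.* From here on, treat each type separately. Put $m_k=\sqrt{s/(1+\varepsilon)}\,\mu_k$. On the lattice $(\log n)^{-1}\mathbb Z^L$, define the kernel $\kappa(y,x)\propto e^{-|x-y|^2/2\varepsilon}$. The *core* $\mathcal C_k$ is the set of lattice points within $\varrho=C_1\sqrt{\log\log n}$ of $m_k$, for a large constant $C_1$. Draw $\tilde U_i\sim\kappa(Y_i,\cdot)$.

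   When $|Y_i-m_k|\le1$, this law has a uniform component on $\mathcal C_k$ of weight $(\log n)^{-C_2}$, for $C_2$ large. The nodes that draw from this component form the *buffer* $\mathcal B_k$.

5. *Resampling.* Let $f_k$ be the law obtained by rounding $N(m_k,\mathrm{Id})$, and let $N_k$ count the nodes with $\tilde U_i\in\mathcal C_k$. For $x\in\mathcal C_k$, put $\bar V_k(x)=\lfloor n\sum_{l\ne k}\pi_lf_l(x)\rfloor$, summing within the type. Draw the target histogram
$$
T_k=\bar V_k+\mathrm{Mult}\big(N_k-|\bar V_k|_1,\ f_k(\cdot\mid\mathcal C_k)\big).
$$
If possible, give the nodes of $\mathcal B_k$ new values in $\mathcal C_k$, in uniformly random order, so that the histogram on $\mathcal C_k$ becomes $T_k$. Call the resulting array $U$.

**Output:** the vectors $(U_i+\sqrt\varepsilon\,g_i')/\sqrt{1+2\varepsilon}$.

## 4 Theoretical Results: Comparison of the Network with the Mixture

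### 4.1 Model Assumptions

The following conditions hold throughout.

1. The parameters $p,\pi,B,s$ are known, and $\mu_k\ne\mu_{k'}$ for distinct sub-blocks of the same type. No rank condition is needed.
2. $s/\log\log n\to\infty$ and $s=O(\log n)$.

This range contains the exact recovery threshold. We write $\Lambda$ for a bound of the form $(\log n)^C$ and $\delta$ for a bound of the form $e^{-cs}$. Constants may depend on $p,\pi,B,\varepsilon$ and may change from line to line. By Assumption 2, $\Lambda\delta\to0$.

### 4.2 Coupling the Node Scores

**Definition 1.** Given $z$, an array $Y$ is *close* to an array $Y^\circ$ if they can be coupled so that whp $|Y_i-Y_i^\circ|\le r_i$ for all $i$. The $r_i$ must be independent of $Y^\circ$ and satisfy
$$
\max_ir_i\le C\sqrt{\log\log n},\qquad \sum_ir_i^2\le\Lambda .
$$

Partition the nodes into a bounded number of *cells*, each contained in one sub-block. Let $x_{ij}\in\mathbb R^L$ be bounded weights that depend only on the cells of $i$ and $j$, and suppose $n^{-1}\sum_ix_{ij}x_{ij}^\top=\mathrm{Id}+O(\Lambda/\sqrt n)$. Put $S_j=n^{-1/2}\sum_ia_{ij}x_{ij}$.

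Let $Q$ be the block matrix with zero diagonal blocks and $Q_{ij}=n^{-1/2}(a_{ij}-b_{ij})F$. Here $b$ and $F\in\mathbb R^{L\times L}$ are symmetric and nonrandom, with $b_{ij}=O(\theta)$ and $\|F\|\le1/2$. Suppose that $\|Q\|\le1/2$ whp. On this event, let $\xi\sim N(0,\mathrm{Id}+Q)$ given the edges. The choice $F=0$ is allowed.

**Lemma 1.** *The array $(S_j-ES_j,\xi_j)_j$ is close to an array of independent standard Gaussian vectors. If the cells are the sub-blocks and $z$ is drawn from an exchangeable prior on $\mathcal Z$, the $r_j$ can be taken nonrandom.*

Here and below, exchangeability refers to permutations that preserve node types.

### 4.3 From Couplings to Simulations

The next two lemmas give two ways to turn a coupling into a Markov kernel.

**Lemma 2.** *(a) Consider two permutation-equivariant experiments on $\mathcal Z$. Suppose that, for every sequence of exchangeable priors, their data can be coupled so that the posteriors are within $o_P(1)$ in total variation. Then the experiments are asymptotically equivalent.*

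*(b) Under an exchangeable prior, let $\nu^\circ$ be the posterior given a fixed number of independent mixture samples, one of them from $\mathcal G(s)$. Suppose whp $\max_k|D_i(k)|\le d_i$ for all $i$, where the $d_i$ are nonrandom, $\sum d_i^2\le\Lambda$ and $\max d_i=o(s)$. Then the law proportional to $\nu^\circ(z')\exp\sum_iD_i(z_i')$ is within $o_P(1)$ of $\nu^\circ$.*

**Lemma 3.** *Let $Y$ be close to a sample from $\mathcal G(s/(1+\varepsilon))$, and let its law be invariant under the permutations that preserve $z$. Then Steps 4–5 and the output step of Algorithm 1 turn $Y$ into an array whose law is within $o(1)$ of $\mathcal G\big(s/((1+\varepsilon)(1+2\varepsilon))\big)$.*

### 4.4 A Two-Sided Comparison

**Theorem 4.** *Under Assumptions 1 and 2, for every fixed $\varepsilon\in(0,1)$:*

*(a) $\mathfrak d\big(\mathcal N(s),\mathcal G((1-\varepsilon)s)\big)\to0$, by a kernel computable with polynomially many real arithmetic and sampling operations;*

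*(b) $\mathfrak d\big(\mathcal G((1+\varepsilon)s),\mathcal N(s)\big)\to0$.*

Part (a) concerns the joint law of all $n$ vectors. Every test or confidence set that is valid for the mixture therefore remains asymptotically valid on the converted network. Part (b) shows that the conversion retains essentially all of the signal.

### 4.5 The Sharp Threshold for Equivalence

A *confusion* is a pair $c=(k,k')$ of distinct sub-blocks of one type. Its exponent is
$$
I_c=s|\mu_k-\mu_{k'}|^2/8 .
$$
Two confusions $(k,k')$ and $(l,l')$, possibly equal, *interact* if
$$
B_{kl}-B_{k'l}-B_{kl'}+B_{k'l'}\ne0 .
$$
Define
$$
I_*=\min\{I_c+I_{c'}:\ c\text{ and }c'\text{ interact}\},
$$
with $I_*=\infty$ if no two confusions interact.

An experiment is *node-wise* if it consists of independent observations $Y_i$ whose laws depend on $z$ only through $z_i$. The sample spaces and laws are otherwise arbitrary, and may depend on $i$ and $n$.

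**Theorem 5.** *Under Assumptions 1 and 2:*

*(a) If $I_*-\log n\to\infty$, then $\Delta(\mathcal N(s),\mathcal G(s))\to0$.*

*(b) If $I_*\le\log n-3\log\log n$, then $\liminf\Delta(\mathcal N(s),\mathcal F_n)\ge1/2$ for every sequence of node-wise experiments $\mathcal F_n$.*

Intuitively, about $ne^{-I_c}/\sqrt s$ nodes remain undecided between the two labels of $c$. An edge between two undecided nodes carries joint information of order $s/n$ when their confusions interact. The total joint information is thus of order $ne^{-I_*}$.

For two symmetric communities with exponent $I$, the boundary is $I\approx\frac12\log n$, while exact recovery requires $I\approx\log n$. For a bipartite network with two interacting communities on each side, it is $I_1+I_2\approx\log n$. Up to logarithmic factors, equivalence then holds exactly when the product of the numbers of undecided countries and undecided resolutions is below $n$.

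### 4.6 Consequences for Nodal Covariates

Let the labels $z$ and covariates $X$ have any joint law with $P(z\in\mathcal Z)\to1$. Assume that the network is independent of $X$ given $z$. For a loss with values in $[0,1]$, let $\mathcal R(\mathcal E)$ be the Bayes risk based on $X$ and $\mathcal E$.

For an explicit example, divide the nodes into *regions* of a fixed size and type composition. Let the labels and covariates of different regions be independent and identically distributed, with $En_k(z)=n\pi_k$. Their law within a region is arbitrary and may depend on $n$. Let $e_n$ be the least probability of mislabelling some type-$t$ node of one region, using only that region's covariates and its observations from $\mathcal G(s)$.

**Corollary 6.** *(a) For every fixed $\varepsilon\in(0,1)$,*
$$
\mathcal R(\mathcal G((1+\varepsilon)s))-o(1)\le\mathcal R(\mathcal N(s))\le\mathcal R(\mathcal G((1-\varepsilon)s))+o(1).
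$$
*One may take $\varepsilon=0$ if $I_*-\log n\to\infty$. The same holds for a fixed number of conditionally independent networks with arbitrarily dependent label vectors.*

*(b) In the regional model, fix $\eta\in(0,1)$. Some procedure misclusters at most $ne_n^{1-\eta}$ type-$t$ nodes with probability tending to one. If $ne_n^{1+\eta}\ge1$, every procedure misclusters at least $ne_n^{1+\eta}$ of them with probability tending to one.*

## 5 Conclusion

In the regime studied here, a dense network acts as one more Gaussian covariate per node, up to a vanishing relative change in signal. Above $I_*\approx\log n$, no change in signal is needed. Below that point, no node-wise experiment reproduces the network.

Theorem 5 leaves open a window of order $\log\log n$. Our proofs also do not cover sparse networks, degree correction, unknown parameters or signals $s=O(\log\log n)$.

## 6 Supplementary

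We repeatedly use *posterior symmetry*, also called the Nishimori identity. If $z'$ is drawn from the posterior, then $(z',\text{data})$ has the same law as $(z,\text{data})$.

We also use the following elementary fact. Suppose $\nu\propto\tilde\nu e^{\rho}$, and both laws give mass $1-o(1)$ to a set on which $\rho=o(1)$. Conditioning both laws on that set shows that
$$
\mathrm{TV}(\nu,\tilde\nu)=o(1).\tag{1}
$$

### 6.1 Proof of Lemma 1

**Step 1: Sequential exposure.** Let $Q_j$ be the restriction of $Q$ to the first $j$ nodes. As long as $\|Q_j\|\le1/2$, generate $\xi_j$ from its conditional Gaussian law:
$$
\xi_j=qw+(\mathrm{Id}-qRq^\top)^{1/2}g_j,\qquad q=(Q_{ji})_{i<j},\quad R=(\mathrm{Id}+Q_{j-1})^{-1},\quad w=R(\xi_i)_{i<j}.
$$
Afterwards, set $\xi_j=0$.

Let $\mathscr F_j$ be generated by the edges among the first $j$ nodes, the sum of each row $i\le j$ of $a$ over each cell, and the auxiliary randomness of the first $j$ steps. Let $m_j$ count the nodes $j'\ge j$ in the cell of $j$.

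Given $\mathscr F_{j-1}$, the variables $a_{ij}$, $i\ne j$, are independent. For $i>j$, they have their original laws. For $i<j$, the variable $a_{ij}$ is a uniform pick from the $m_j$ remaining entries of row $i$ in that cell. Its conditional mean is their average $\bar a_i$.

**Step 2: Conditional moments.** By Hoeffding's inequality, with overwhelming probability,
$$
\max_{i<j}|\bar a_i-Ea_{ij}|+\Big|n^{-1/2}\sum_{i<j}(\bar a_i-Ea_{ij})x_{ij}\Big|\le\Lambda/\sqrt{m_j}.\tag{2}
$$
Since $a_{ij}$ takes two values, its conditional variance is then $v_i=1+O(\Lambda/\sqrt{m_j})$.

Suppose $\|Q_{j-1}\|\le1/2$. Then $\|R\|\le2$, and $V=n^{-1}\sum_{i<j}FR_{ii}F$ has norm at most $1/2$. Given all the edges, $w\sim N(0,R)$. Gaussian tail bounds and the Hanson–Wright inequality show that, with overwhelming probability, $\max_i|w_i|\le\Lambda$ and
$$
\frac1{\sqrt n}\sum_{i<j}(\bar a_i-b_{ij})w_i,\qquad
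\frac1n\sum_{i<j}v_ix_{ij}w_i^\top,\qquad
\frac1n\sum_{i<j}v_iFw_iw_i^\top F-V\tag{3}
$$
are all $O(\Lambda/\sqrt{m_j})$. As $q$ is independent of $R$, Hanson–Wright also gives $qRq^\top=V+O(\Lambda/\sqrt n)$ with overwhelming probability.

**Step 3: Coupling.** The bounds (2), (3) and $\max|w_i|\le\Lambda$ define an event in $\mathscr F_{j-1}$. On it, $(S_j-ES_j,qw)$ is conditionally a sum of independent vectors of norm at most $\Lambda/\sqrt n$. Its mean is $O(\Lambda/\sqrt{m_j})$, and its covariance is $\operatorname{diag}(\mathrm{Id},V)+O(\Lambda/\sqrt{m_j})$.

By (F1), it lies within $\Lambda/\sqrt n$ of a Gaussian vector with these moments. Add $(0,(\mathrm{Id}-V)^{1/2}g_j)$ to that vector. Write the result as its mean plus the square root of its covariance times a standard Gaussian $G_j$. Off the event, draw $G_j$ afresh.

Then $G_j$ is $\mathscr F_j$-measurable and independent of $\mathscr F_{j-1}$, so the $G_j$ are independent. Whp, for all $j$,
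$$
|(S_j-ES_j,\xi_j)-G_j|\le\Lambda/\sqrt{m_j}.
$$
We have $\sum_j1/m_j=O(\log n)$. The displayed bound exceeds one for at most $\Lambda$ nodes. For these nodes, subgaussian tails give the bound $C\sqrt{\log\log n}$ whp. This proves closeness.

Finally, let $m_j'$ count the nodes $j'\ge j$ with the type of $j$. Under an exchangeable prior, hypergeometric tail bounds give $m_j\ge m'_j/\log^2n$ for all $j$ whp. Replacing $m_j$ by $m_j'$ makes the $r_j$ nonrandom. $\square$

### 6.2 Proof of Lemma 2

(a) By the minimax theorem, the deficiency is the maximum over priors of the least prior-averaged simulation error. This function of the prior is concave and permutation invariant, so exchangeable priors suffice.

Fix such a prior and a coupling $\gamma$ of the two data sets $A$ and $Y$. Use the conditional law of $Y$ given $A$ as the kernel. The simulated law of $(z,Y)$ is $\int_A\nu_A(z)\gamma(dA,dY)$, and the desired law is $\int_A\nu_Y(z)\gamma(dA,dY)$. Their distance is at most $E\,\mathrm{TV}(\nu_A,\nu_Y)\to0$. The other direction is symmetric.

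(b) Let $\Pi_0$ be the prior with independent labels and proportions $\pi'$ within each type. Every size vector allowed in $\mathcal Z$ has $\Pi_0$-probability at least $n^{-C}$. Hence our prior has a density $f\le n^C$ with respect to $\Pi_0$.

Let $\nu^\times$ be the posterior under $\Pi_0$, which is a product law. Then $\nu^\circ=f\nu^\times/\nu^\times(f)$. The denominator is the likelihood ratio of the two marginal laws of the data, so it is at least $1/n$ whp. Thus whp $\nu^\circ\le n^{C+1}\nu^\times$. Also, $w_i=\nu^\times(z_i'\ne z_i)$ has expectation at most $\delta$, by the Hellinger affinity bound for two Gaussians.

Call node $i$ *small* if $d_i\le(\log n)^{-2}$. Let $X$ be the sum of $D_i(z'_i)$ over the small nodes, centred under $\nu^\times$. For $|\lambda|\le\log^2n$,
$$
\log\nu^\times(e^{\lambda X})\le C\lambda^2\sum_id_i^2w_i=o_P(1).
$$
By Jensen's inequality, whp
$$
\nu^\circ(e^{\pm2X})\le(2n^{C+1})^{2/\log^2n}=1+o(1).
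$$
Therefore $e^X\to1$ in $L^2(\nu^\circ)$, in probability.

At most $\Lambda$ nodes are not small. Let $X'$ be the sum of $D_i(z_i')-D_i(z_i)$ over them. Let $N_1$ and $N_2$ count those at which the nearest-centre rule disagrees with $z$ and with $z'$, respectively. Then whp $|X'|\le o(s)(N_1+N_2)$. Moreover,
$$
Ee^{o(s)N_1}\le(1+\delta e^{o(s)})^\Lambda\to1,
$$
and $N_2$ has the law of $N_1$ by posterior symmetry. By Cauchy–Schwarz, $e^{X'}\to1$ in $L^2(\nu^\circ)$, in probability. Hence $e^{X+X'}\to1$ in $L^1(\nu^\circ)$, in probability, which is the claim. $\square$

### 6.3 Proof of Lemma 3

Let $Y^\circ$ be the coupled mixture sample and $U^\circ$ its rounding by $\kappa$. By Poisson summation, the Riemann sum on our lattice of any Gaussian density of fixed variance is $1+O(e^{-c\log^2n})$, uniformly in its mean. It follows that $U_i^\circ+\sqrt\varepsilon g_i'$ has the $N(m_{z_i},(1+2\varepsilon)\mathrm{Id})$ density up to a factor of that form. It therefore suffices to show that the laws of $U$ and $U^\circ$ are within $o(1)$.

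The *record* of a lattice array lists the nodes whose values lie outside their own core $\mathcal C_{z_i}$, together with those values. Note that $|\mathcal C_k|\le\Lambda$ and $f_k\ge1/\Lambda$ on $\mathcal C_k$. Cores of the same type are at distance at least $c\sqrt s$.

**Step 1: The records of $\tilde U$ and $U^\circ$ have nearly the same law.** Collapse $\mathcal C_{z_i}$ to a single point in the family $\kappa(y,\cdot)$, and let $q(y)$ be the mass outside this core. The score of $\kappa(y,\cdot)$ has mean zero and a bounded fourth moment. When $q(y)\le1/2$, the Fisher information of the collapsed family is at most twice the expected squared score outside the core. It is always bounded, so in every case it is at most $C\sqrt{q(y)}$.

Take $C_1$ large enough that $r_i\le\varrho/4$. If $|Y_i^\circ-m_{z_i}|\le\varrho/4$, then $q\le Ce^{-c\varrho^2}$ on the segment from $Y_i^\circ$ to $Y_i$. The complementary event has probability at most $Ce^{-c\varrho^2}$.

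Given $(Y,Y^\circ)$, both records have product laws. On the coupling event, their expected squared Hellinger distance is therefore at most
$$
Ce^{-c\varrho^2}E\sum_ir_i^2 .
$$
This tends to zero for $C_1$ large.

**Step 2: Resampling nearly preserves the law of the record.** The arrays $\tilde U$ and $U^\circ$ can be coupled to differ at $O_P(\sum r_i)=O_P(\Lambda\sqrt n)$ nodes. Hence whp both $T_k$ and the histogram of $\tilde U$ on $\mathcal C_k$ equal $n\pi_kf_k+\bar V_k+O(\Lambda\sqrt n)$.

A constant fraction of sub-block $k$ has $|Y_i^\circ-m_k|\le1/2$, and all but $\Lambda$ nodes have $r_i\le1/2$. So whp $|\mathcal B_k|\ge n/\Lambda$, and the old buffer histogram is uniform up to $O(\Lambda\sqrt n)$. Resampling is therefore possible whp. The new buffer histogram has uniform proportions up to a factor $1+O(\Lambda/\sqrt n)$.

Resampling changes the record only at nodes of $\mathcal B_k$ whose label is not $k$. These nodes satisfy $|Y_i^\circ-m_{z_i}|\ge c\sqrt s$, so whp there are at most $\delta n$ of them.

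Condition on $Y$, the buffers, all values outside the buffers, and the targets. The old values of these nodes are independent and uniform. Their new values are drawn without replacement from the new buffer histogram. By (F3), passing to draws with replacement costs $\Lambda\delta$. Passing further to uniform draws costs $\delta n\cdot\Lambda/n$ in squared Hellinger distance. Thus the joint law of the record and the targets changes by $o(1)$.

**Step 3: The histograms agree.** A record determines $N_k$. It also determines the histogram $V_k$ of the nodes in $\mathcal C_k$ whose label is not $k$. Given its record, $U^\circ$ has independent core histograms
$$
V_k+\mathrm{Mult}\big(N_k-|V_k|_1,\ f_k(\cdot\mid\mathcal C_k)\big).
$$
The targets have the same form, with $\bar V_k$ in place of $V_k$. Under $U^\circ$, we have $|V_k-\bar V_k|_1=O_P(\Lambda\sqrt{\delta n})$.

The law of $\mathrm{Mult}(N,f)$ with one count added at $x$ has density $X_x/((N+1)f(x))$ with respect to $X\sim\mathrm{Mult}(N+1,f)$. These two laws are therefore within $(Nf(x))^{-1/2}\le\Lambda/\sqrt n$. Applying this $|V_k-\bar V_k|_1$ times shows that the targets and the ideal histograms are within $O_P(\Lambda\sqrt\delta)=o_P(1)$.

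So the record and the core histograms have nearly the same joint law for $U$ and $U^\circ$. Given them, permutation invariance makes the remaining values uniformly arranged in both arrays. $\square$

### 6.4 Proof of Theorem 4

**Part (a).** We show that the array $Y$ from Step 3 satisfies the hypotheses of Lemma 3. Renaming $\varepsilon$ and adding noise then gives the result. The law of $Y$ is invariant because the algorithm is equivariant.

*Initial labels.* With overwhelming probability, $\|a-\theta(B_{z_iz_j})\|\le C\sqrt n$, and the same then holds for every principal submatrix. The rank-$L$ approximation is thus within $C\sqrt n$ of $\theta(B_{z_iz_j})$ in Frobenius norm. So is the matrix of fitted $k$-means centres.

The true rows of distinct sub-blocks of one type are at least $c\sqrt s$ apart. Hence
$$
\text{spectral clustering misplaces }O(n/s)\text{ nodes, up to naming},\tag{4}
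$$
as in Lei and Rinaldo (2015). Each anchor is exchangeable with the members of its sub-block. So whp no anchor is misplaced, and the names are correct.

*Scores.* Condition on Step 1. The edges between groups have not yet been used. Apply Lemma 1 with $F=0$ and with cells determined by the group, $z_i$ and $\hat z_i$. It shows that $(S_j-ES_j)_j$ is close to independent standard Gaussian vectors $G_j$.

For the group of $j$, let $t_{ll'}$ count the nodes outside it with $\hat z_i=l$ and $z_i=l'$. Then
$$
ES_j=\sqrt s\,H\mu_{z_j}+O(\Lambda/\sqrt n),\qquad
H_{ll'}=\frac{t_{ll'}}{\sqrt{n\pi_{l'}\sum_kt_{lk}}},
$$
and $H=H_0+o(1)$. For each type, redefine $H$ to equal $H_0$ on the orthogonal complement of that type's centres. This does not change the means.

*Calibration.* The Hermite averages equal $\sum_k\pi_k'(H\mu_k)^\alpha+O(\Lambda/\sqrt n)$ whp. Indeed, this holds for the coupled Gaussians, and the coupling changes each average by at most $\Lambda n^{-1}\sum r_j\le\Lambda/\sqrt n$.

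At distinct points $y_k$, the moment map $(y_k)\mapsto(\sum_k\pi_k'y_k^\alpha)_{|\alpha|\le2L}$ has an injective derivative. To see this, test it on the polynomials $\langle v,y-y_k\rangle\prod_{l\ne k}|y-y_l|^2$. The map is therefore locally bi-Lipschitz, which gives $\hat H=H+O(\Lambda/\sqrt n)$.

In Step 3, replace $\hat H$ by $H$ and $S_j$ by $\sqrt sH\mu_{z_j}+G_j$. The result is an exact sample from $\mathcal G(s/(1+\varepsilon))$, independent of Step 1. The replacement moves $Y_j$ by at most $Cr_j+\Lambda/\sqrt n$. This proves closeness.

**Part (b).** We enlarge the network experiment and show that the enlargement is equivalent to $\mathcal G((1+2\varepsilon)s)$. Discarding the extra data and renaming $\varepsilon$ proves the claim. Fix a sequence of exchangeable priors.

*A reference labelling.* Add an independent sample $Y'$ from $\mathcal G(\varepsilon s)$, and let $\hat z$ now denote its nearest-centre labels. Let $T(z)$ be the table of counts of the pairs $(\hat z_i,z_i)$.

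The off-diagonal entries of $T(z)$ are binomial with success probability at most $\delta$. They therefore equal constants up to $O_P(\sqrt{\delta n})$. The row sums are functions of $\hat z$. By posterior symmetry, a posterior draw $z'$ given any data that include $Y'$ satisfies
$$
\theta^2|T(z')-T(z)|^2=o_P(1).\tag{5}
$$

*Cancelling the interactions.* Write $B_{kl}=\mu_k^\top F_0\mu_l$, where $F_0=\operatorname{diag}(\pi)^{-1/2}B^+\operatorname{diag}(\pi)^{-1/2}$ and $B^+$ is the pseudoinverse. Define $Q$ as in Section 4.2, with
$$
b_{ij}=\theta B_{\hat z_i\hat z_j},\qquad F=F_0/(\varepsilon\sqrt s).
$$
Whp $\hat z$ has at most $\delta n$ errors, so $\|a-b\|=O(\sqrt n)$ and $\|Q\|=o(1)$.

Put $M=\varepsilon s(\mathrm{Id}+Q)$ and $u(z)=(\mu_{z_i})_i$. On the observable event $\|Q\|\le1/2$, add the observation
$$
y=Mu(z)+\sqrt{\varepsilon s}\,\xi\sim N(Mu(z),M).
$$
Its log-likelihood at $z'$ is $\langle y,u(z')\rangle-\frac12u(z')^\top Mu(z')$, up to a constant. The quadratic part cancels the term $\theta\sum_{i<j}(a_{ij}-b_{ij})B_{z_i'z_j'}$ in the network log-likelihood.

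The remaining pair terms are $\theta b_{ij}B_{z'_iz'_j}-\psi_{z_i'z_j'}=O(\theta^2)$. They depend only on $(\hat z_i,z'_i)$ and $(\hat z_j,z'_j)$. Expanding their sum around $z$ gives single-node terms and a remainder $\rho(z')=O(\theta^2|T(z')-T(z)|^2)$.

*The single-node terms.* Define the oracle scores
$$
S_i(l)=(n\pi_l)^{-1/2}\sum_{j:z_j=l}a_{ij},\qquad ES_i=\sqrt s\,\mu_{z_i}+O(\Lambda/\sqrt n).\tag{6}
$$
Let $\ell_s(k;Y)=\sqrt s\langle\mu_k,Y\rangle-s|\mu_k|^2/2$ be the Gaussian log-likelihood. The terms involving $b_{ij}$ cancel, and the anchors contribute $O(\theta)$. The total single-node term for label $k$, coming from the network and $y$, is
$$
\ell_s(k;S_i)+\ell_{\varepsilon s}\big(k;\sqrt{\varepsilon s}\,\mu_{z_i}+\xi_i\big)+O(\Lambda/\sqrt n).
$$

Apply Lemma 1 conditionally on $(z,Y')$. It yields two mixture samples, with signals $s$ and $\varepsilon s$, that are independent of each other and of $Y'$ given $z$. Their log-likelihoods differ from the last display by $O(\sqrt s\,r_i+\Lambda/\sqrt n)$. This bound meets the conditions of Lemma 2(b), because $\sqrt{s\log\log n}=o(s)$.

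By (5), $\rho=o_P(1)$ under both the enlarged posterior and the posterior given the three mixture samples. By Lemma 2(b) and (1), these posteriors are within $o_P(1)$. Lemma 2(a) gives equivalence. Finally, the three samples are equivalent to $\mathcal G((1+2\varepsilon)s)$ by sufficiency. $\square$

### 6.5 Proof of Theorem 5(a)

Fix a sequence of exchangeable priors, and let $\nu$ be the network posterior. The log-likelihood ratio of $z'$ to $z$ is
$$
\sum_i\{h_i(z_i')-h_i(z_i)\}+\rho_1(z')+\rho_2(z'),
$$
where $h_i(k)=\ell_s(k;S_i)+O(\Lambda/\sqrt n)$, with $S_i$ as in (6), and
$$
\rho_1=\theta\sum_{i<j}a_{ij}\big(B_{z_i'z_j'}-B_{z_i'z_j}-B_{z_iz_j'}+B_{z_iz_j}\big),
$$
$$
\rho_2=-\tfrac12\sum_{k,l}\psi_{kl}\{n_k(z')-n_k(z)\}\{n_l(z')-n_l(z)\}.
$$

Let $\tilde\nu$ be the law obtained by dropping $\rho_1$ and $\rho_2$. By Lemmas 1 and 2(b), it is within $o_P(1)$ of the posterior $\nu^\circ$ of a coupled sample from $\mathcal G(s)$. By (1) and Lemma 2(a), it remains to show that $\rho_1,\rho_2=o_P(1)$ under both $\nu$ and $\tilde\nu$.

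**Step 1: The size term.** Under $\nu^\circ$, and hence under $\tilde\nu$, equation (5) gives $\rho_2=o_P(1)$. For $\nu$, append to the network a simulated sample from Theorem 4(a). This does not change the posterior, and (5) applies again.

**Step 2: Counting confusions.** For $c=(k,k')$, let $N_c=\#\{i:z_i=k,\ z_i'=k'\}$. We claim that, under both laws,
$$
N_c=O_P(ne^{-I_c}/\sqrt s).\tag{7}
$$
Any test between $k$ and $k'$ at such a node is wrong for $z$ or for $z'$. By posterior symmetry, it suffices to find tests with that many errors. In the mixture, the likelihood ratio tests suffice.

In the network, apply spectral clustering with node $i$ deleted. Name the resulting labels $\hat z^{(i)}$ by majority agreement with the anchored clustering of the whole network. Decide by the sign of
$$
\theta\sum_ja_{ij}\big(B_{k\hat z_j^{(i)}}-B_{k'\hat z^{(i)}_j}\big)-\tfrac s2(|\mu_k|^2-|\mu_{k'}|^2).
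$$
Whp all the names are correct, so we may analyse the versions named by agreement with $z$. These are independent of row $i$. By (4), they have $O(n/s)$ errors with overwhelming probability.

The statistic then has mean $\pm4I_c+O(1)$ and variance $8I_c+O(1)$, and its summands are $O(\theta)$. By (F1), the error probability is $O(e^{-I_c}/\sqrt s)$. This proves (7).

**Step 3: The interaction term.** Choose $\omega\to\infty$ so slowly that $\tau=\omega^2ne^{-I_*}\to0$. Fix $z$ and $z'$ with $N_c\le\omega ne^{-I_c}/\sqrt s$ for every $c$. Let $\mathcal P$ be the set of pairs with a nonzero coefficient in $\rho_1(z')$. The two confusions at such a pair interact, so $\theta^2|\mathcal P|\le C\tau$.

Let $\nu^*$ be $\nu$ or $\tilde\nu$, and condition on the edges outside $\mathcal P$. In both cases, the log-weights are affine in each $a_{ij}$ with slope $O(\theta)$. For $z'$ in the support of the prior, we can therefore write
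$$
\frac1{\nu^*(z')}=\sum_{z''}w(z'')e^{X_{z''}},\qquad X_{z''}=\sum_{(i,j)\in\mathcal P}t_{ij}(z'')(a_{ij}-Ea_{ij}),
$$
with nonrandom $w\ge0$ and $t_{ij}=O(\theta)$.

Put $W=\sum w(z'')$, and let $\bar X$ be the $w$-weighted average of the $X_{z''}$. Jensen's inequality and Hoeffding's lemma give
$$
\nu^*(z')\le W^{-1}e^{-\bar X},\qquad Ee^{-2\bar X}\le e^{C\tau},\qquad E\nu^*(z')\ge W^{-1}e^{-C\tau}.
$$
Also $E\rho_1(z')^2\le C\tau$. By Cauchy–Schwarz,
$$
E\big[\nu^*(z')|\rho_1(z')|\big]\le C\sqrt\tau\,E\nu^*(z').
$$
Remove the conditioning and sum over these $z'$. By (7), they carry mass $1-o_P(1)$. Hence $\rho_1=o_P(1)$ under $\nu^*$. $\square$

### 6.6 Proof of Theorem 5(b)

We construct a decision problem in which the statistician chooses the off-diagonal entries of a quadratic loss. This freedom is essentially useless in a node-wise experiment, but it helps in the network.

**Step 1: The decision problem.** Let two interacting confusions attain $I_*$, with exponents $I_1\le I_2$. Put
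$$
R=(\log n)^{1/4},\qquad M=2\big\lfloor R\sqrt{ne^{I_*}}\big\rfloor,\qquad u_r=Me^{-I_r}/\sqrt s\quad(r=1,2).
$$
The hypothesis gives $M\le2n(\log n)^{-5/4}$. Using also $u_1\le\delta n$, we obtain
$$
\theta^2M\to0,\qquad\theta^2u_1u_2\asymp R^2,\qquad R=o(\sqrt{u_2}).\tag{8}
$$

Start from labels with sizes $n\pi_k+O(1)$. Choose disjoint sets $H_1,H_2$, where $H_r$ contains $M/2$ nodes from each sub-block of the $r$th confusion. Redraw each label in $H_r$ uniformly from these two values, and code it as $x_i=\pm1$. All other labels are fixed. The resulting vector lies in $\mathcal Z$ with probability $1-o(1)$.

Let $D$ be diagonal, with entries $\alpha=u_2/u_1\le1$ on $H_1$ and $1$ on $H_2$. Write $|v|_D^2=v^\top Dv$. An action is a pair $(m,\Gamma)$, where $m$ is a vector and $\Gamma$ is positive semidefinite with diagonal $D$ and $\|\Gamma\|\le C_0$. Here $C_0$ is a large constant. The loss is
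$$
(x-m)^\top\Gamma(x-m).
$$

**Step 2: Node-wise experiments.** Given the data $Y$, the coordinates of $e=x-E[x\mid Y]$ are independent, with variances $v_i\le1$. For any action, $e^\top\Gamma e$ has conditional mean $\sum_iD_{ii}v_i$. Its conditional variance is at most
$$
4\sum_iv_i(\Gamma^2)_{ii}\le4C_0\sum_iD_{ii}v_i .
$$
The sum $\sum_iD_{ii}v_i$ has independent terms in $[0,1]$. Call its mean $V$. Then $e^\top\Gamma e=V+O_P(\sqrt V)$.

With $b=E[x\mid Y]-m$, the loss is at least $e^\top\Gamma e-(b^\top\Gamma e)^2/(b^\top\Gamma b)$. The subtracted term has conditional mean at most $C_0$. Thus, uniformly over randomized rules,
$$
\text{loss}\ge V-O_P(\sqrt V+1),\qquad\text{while}\qquad|x-E[x\mid Y]|_D^2=V+O_P(\sqrt V).\tag{9}
$$

**Step 3: Undecided nodes in the network.** Let $O$ denote the edges with an endpoint outside $H_1\cup H_2$. Given $O$, the $x_i$ are independent, with log-odds $\lambda_i$. The pairs $(x_i,\lambda_i)$ are independent across nodes.

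For $i\in H_r$ and given $x_i$, the variable $\lambda_i$ has mean $\pm4I_r+o(1)$ and variance $8I_r+o(1)$, because $\theta^2M\to0$. By (F1),
$$
P(|\lambda_i|\le1)\asymp Ee^{-|\lambda_i|}\asymp e^{-I_r}/\sqrt s .
$$
Consequently, $U_r=\{i\in H_r:|\lambda_i|\le1\}$ has size of order $u_r$ whp, and
$$
E\,|x-E[x\mid O]|_D^2=O(u_2).\tag{10}
$$

Let $A'$ consist of all edges except those between $U_1$ and $U_2$. Put $m'=E[x\mid A']$, and now let $e=x-m'$. Given $A'$, the law of $x$ is an Ising model. Its interaction matrix combines a bounded number of submatrices of $\theta a$ on $H_1\cup H_2$ and constant blocks with entries $O(\theta^2)$. Its norm is $O(\theta\sqrt M+\theta^2M)=o(1)$ whp.

After a diagonal shift, (F2) bounds the covariance by $2\,\mathrm{Id}$ for every external field. So whp
$$
E[\exp(t\langle e,v\rangle)\mid A']\le \exp(t^2)\qquad\text{for all }t\text{ and all }|v|\le1.\tag{11}
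$$

**Step 4: The estimator $m'$ is nearly optimal.** Let $m$ be any estimator based on the whole network, and put $v=D(m-m')/|m-m'|_D$. Then $|v|\le1$ and $|x-m|_D^2\ge|e|_D^2-\langle e,v\rangle^2$.

Given $A'$, the mutual information between $x$ and $v$ is at most that between $x$ and the withheld edges. This is at most $C\theta^2|U_1||U_2|=O(R^2)$. By (11) and the Donsker–Varadhan inequality, $E[\langle e,v\rangle^2\mid A']=O(R^2)$ whp. Hence
$$
|e|_D^2\le|x-m|_D^2+O_P(R^2).\tag{12}
$$

We also have
$$
\sum_{i\in U_r}e_i=O_P(\sqrt{u_r}),\qquad\sum_{i\in U_r}x_ie_i\asymp u_r\ \text{ whp}.\tag{13}
$$
The first estimate follows from (11). For the second, every $i\in U_r$ satisfies
$$
2\ge x_ie_i\ge1-\tanh(1/2)-|m_i'-E[x_i\mid O]|.
$$
Given $O$, the variable $x_i$ is independent of the other labels. Its mutual information with $A'$ is thus at most its value when they are revealed, which is $O(\theta^2M)=o(1)$. By Pinsker's inequality, the last term in the display has conditional mean $o(1)$. This proves (13).

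**Step 5: The network gains from its choice of $\Gamma$.** For $i\in U_1$ and $j\in U_2$, write
$$
E[a_{ij}\mid x]=\theta(b_0+b_1x_i+b_2x_j+b_3x_ix_j).
$$
The coefficients are bounded. Since the confusions interact, $b_3$ is bounded away from zero.

Let $W_{ij}=\beta a_{ij}/\sqrt{u_1}$ on $U_1\times U_2$, and zero elsewhere on $H_1\times H_2$. Here $\beta$ is a small constant with the sign of $b_3$. For $v=(v^{(1)},v^{(2)})$, define
$$
v^\top\Gamma v=|v^{(2)}-W^\top v^{(1)}|^2+\sum_{i\in H_1}\Big(\alpha-\sum_jW_{ij}^2\Big)v_i^2 .
$$
The diagonal of $\Gamma$ is $D$. Whp $\sum_jW_{ij}^2\le\alpha$ for all $i$ and $\|W\|=O(1)$, so $(m',\Gamma)$ is an allowed action. Otherwise, use $\Gamma=D$. We have
$$
e^\top\Gamma e-|e|_D^2=-2\sum_{i,j}W_{ij}e_ie_j+\sum_{j\in U_2}\ \sum_{i\ne i'}W_{ij}W_{i'j}e_ie_{i'} .
$$

Given $(x,A')$, the entries of $W$ are independent. By (13), the sum $\sum W_{ij}e_ie_j$ whp has conditional mean at least $c\theta\sqrt{u_1}\,u_2\asymp R\sqrt{u_2}$. Its conditional variance is $O(u_2)$.

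In the second sum, the terms for different $j$ are independent. Each has mean $O(\theta^2u_1)$ and variance $O(1)$. That sum is therefore $O_P(R^2+\sqrt{u_2})$.

Combining these bounds with (8) and (12) gives a constant $c_0>0$ such that, for every estimator $m$, whp
$$
(x-m')^\top\Gamma(x-m')\le|x-m|_D^2-2c_0R\sqrt{u_2}.\tag{14}
$$

**Step 6: Contradiction.** Suppose $\Delta(\mathcal N(s),\mathcal F_n)<\frac12-\eta$ along a subsequence, for some $\eta>0$. Transferring a rule between the experiments changes the probability of any event about its loss by at most $\frac12-\eta+o(1)$.

First, transfer the estimator in (10) to $\mathcal F_n$. Its loss is at most $Ru_2$ with probability at least $1/2$. By (9), $V=O(Ru_2)$, so $\sqrt V+1=o(R\sqrt{u_2})$.

Next, transfer $E[x\mid Y]$ to the network. The resulting estimator $m$ has $|x-m|_D^2\le V+c_0R\sqrt{u_2}$ with probability at least $\frac12+\eta-o(1)$. By (14), the action $(m',\Gamma)$ has loss at most $V-c_0R\sqrt{u_2}$ with probability at least $\frac12+\eta-o(1)$.

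Finally, transfer this action back to $\mathcal F_n$. It attains the same bound with probability at least $2\eta-o(1)$. This contradicts (9). $\square$

### 6.7 Proof of Corollary 6

(a) Apply the kernels of Theorems 4 and 5(a) to each network or mixture sample, leaving $X$ unchanged. Their errors are uniform over $\mathcal Z$. By conditional independence, the joint law of the labels, covariates and data is reproduced within $o(1)$.

(b) Write $e_n(s')$ for the regional error at signal $s'$, and note that $e_n\le e^{-cs}$. For $s'=(1\pm\varepsilon)s$, the Gaussian means of a region move by a squared distance $O(\varepsilon^2s)$. Hölder's inequality gives
$$
P_{s'}(E)\le P_s(E)^{1-\varepsilon}e^{C\varepsilon s}
$$
for every event $E$ about one region. The same holds with $s$ and $s'$ exchanged, and $C$ does not depend on $\varepsilon$. For $\varepsilon$ small, it follows that
$$
e_n((1-\varepsilon)s)\le e_n^{1-\eta/2},\qquad e_n((1+\varepsilon)s)\ge e_n^{1+\eta/2}.
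$$

In the mixture, the regions are independent given the data. The regional Bayes rule therefore errs on a binomial number of regions, with success probability $e_n(s')$. For every other rule, the number of wrong regions is stochastically larger. Markov's inequality and a binomial lower tail bound give the two claims in the mixtures. Part (a) transfers them to the network. $\square$

## References

Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Annals of Statistics* 50.

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Asadi, A. R., Davoodi, A., Javadi, R. and Parvaresh, F. (2026). Exact recovery in the data block model. arXiv:2602.05852.

Athreya, A., Priebe, C. E., Tang, M., Lyzinski, V., Marchette, D. J. and Sussman, D. L. (2016). A limit theorem for scaled eigenvectors of random dot product graphs. *Sankhya A* 78.

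Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* 276.

Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series* 51.

Binkiewicz, N., Vogelstein, J. T. and Rohe, K. (2017). Covariate-assisted spectral clustering. *Biometrika* 104.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics* 24.

Deshpande, Y., Abbe, E. and Montanari, A. (2015). Asymptotic mutual information for the two-groups stochastic block model. arXiv:1507.08685.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability* 8.

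Dreveton, M., Fernandes, F. and Figueiredo, D. (2023). Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields* 182. arXiv:2007.08200.

Gao, C., Ma, Z., Zhang, A. Y. and Zhou, H. H. (2017). Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research* 18.

Gaudio, J. and Joshi, N. (2025). Exact community recovery under side information: optimality of spectral algorithms. *ICLR*.

Kusari, C., Roy, S. and Sengupta, S. (2026). Understanding geopolitical alignments through covariate augmented spectral clustering of heterogeneous UNGA voting data. arXiv:2606.25490.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43.

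Liu, B., Wang, J. and Yue, M.-C. (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.

McKay, B. D. and Wormald, N. C. (1997). The degree sequence of a random graph. I. The models. *Random Structures & Algorithms* 11.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics* 24.

Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.

Sengupta, S. and Chen, Y. (2015). Spectral clustering in heterogeneous networks. *Statistica Sinica* 25.

Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44.
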